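# Splitting without Multipliers: Strong Duality Is Neither Sufficient nor Necessary for Convergence of the Douglas–Rachford Objective Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the objective values of the Douglas–Rachford method with a fixed step on convex problems that need not have Lagrange multipliers. The main result is a problem in $\mathbb R^5$, with minimizers and without a duality gap, on which the values are unbounded for every step size and every starting point. In dimension $2m+3$ the $k$-th value can exceed $k^\alpha$ infinitely often for every $\alpha<m/(4m+4)$. On the other hand, in any Hilbert space the error is $o(k^{1/4})$ when the primal and dual optimal values are finite and equal. A second example, in $\mathbb R^2$, has a duality gap, and yet the method always converges to a minimizer and to the optimal value. This disproves a conjecture of Ryu, Liu and Yin. For solvable problems without a gap, progressive hedging produces the sequences of Ioffe's subdifferential formula along a set of iterations of density one, but in general not along all iterations.

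*Keywords:* Convex integral functional, subdifferential, qualification condition, Douglas–Rachford splitting, progressive hedging, duality gap

*Mathematics Subject Classification:* 90C25, 49M27, 49J52, 47H05

## 1. Introduction. Statements of the results.

Consider the functional
$$I_f(x)=\int_T f(t,x)\,d\mu ,$$
where $(T,\Sigma,\mu)$ is a complete probability space and $f$ is a normal convex integrand on the product of $T$ and a separable Hilbert space $X$. We write $f_t=f(t,\cdot)$ and assume that

**(H₁)** $f(t,x)\ge\langle b(t),x\rangle+\beta(t)$ for some $b\in L^2(T,X)$ and some summable $\beta$;

**(H₂)** $I_f$ is finite at some point.

A minimizer $\bar x$ of $I_f$ need not have a multiplier, that is, a selection of $\partial f_t(\bar x)$ with zero integral. Ioffe [7, Theorem 1.2] found a substitute that requires no qualification condition: $\bar x$ is a minimizer if and only if there are mappings $x_k(\cdot)$ and $x_k^*(\cdot)$ with

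- (I₁) $x_k^*(t)\in\partial f_t(x_k(t))$ almost everywhere;
- (I₂) $\int_T x_k^*\,d\mu\to0$;
- (I₃) $\int_T f(t,x_k(t))\,d\mu\to I_f(\bar x)$;
- (I₄) $\int_T\langle x_k^*(t),\bar x-x_k(t)\rangle\,d\mu\to0$.

See [14] for finite sums and [4] for later developments. Ioffe's proof lets $x$ depend on $t$ and penalizes that dependence. The progressive hedging algorithm of Rockafellar and Wets [10] is built on the same decoupling. Given $\gamma>0$, $u_1\in X$ and $y_0\in L^2(T,X)$ with zero integral, it computes
$$x_k(t)=\operatorname*{argmin}_x\Big\{f(t,x)+\langle y_{k-1}(t),x\rangle+\frac{\|x-u_k\|^2}{2\gamma}\Big\},\quad u_{k+1}=\int_T x_k\,d\mu,\quad y_k=y_{k-1}+\frac{x_k-u_{k+1}}{\gamma}.$$
Property (I₁) holds with $x_k^*=(u_k-x_k)/\gamma-y_{k-1}$. Does the algorithm deliver the other three properties when there is no multiplier? The essential one is (I₃), convergence of the objective values.

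The question belongs to the theory of the Douglas–Rachford method [8]. Let $F$ and $G$ be closed proper convex functions on a Hilbert space $\mathcal H$. For $\gamma>0$ and $z_0\in\mathcal H$ set
$$u_k=\operatorname{prox}_{\gamma G}(z_{k-1}),\qquad x_k=\operatorname{prox}_{\gamma F}(2u_k-z_{k-1}),\qquad z_k=z_{k-1}+x_k-u_k. \tag{1}$$
If $G$ is the indicator of a subspace $V$, this is Spingarn's method of partial inverses [12]. It is also the alternating direction method of multipliers (ADMM) for minimizing $F(x)$ subject to $x=u\in V$; see [6]. Progressive hedging is the case in which $\mathcal H=L^2(T,X)$, $F(x(\cdot))=\int_T f(t,x(t))\,d\mu$, $V$ consists of the constants and $z_k=u_{k+1}+\gamma y_k$. Here we use the pointwise description of $\partial F$ from [9].

The *objective value* at step $k$ and the primal and dual optimal values are
$$J_k=F(x_k)+G(u_k),\qquad p=\inf(F+G),\qquad d=\sup_y D(y),\quad\text{where } D(y)=-F^*(-y)-G^*(y).$$
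Always $d\le p$. The iteration also produces the subgradients
$$x_k^*=\frac{2u_k-z_{k-1}-x_k}{\gamma}\in\partial F(x_k),\qquad u_k^*=\frac{z_{k-1}-u_k}{\gamma}\in\partial G(u_k).$$
The quantity corresponding to (I₄), up to sign, is
$$r_k(\bar x)=\langle x_k^*,x_k-\bar x\rangle+\langle u_k^*,u_k-\bar x\rangle .$$

We prove three theorems, of which the second is the main one.

**Theorem 1.1.** *Let $p$ and $d$ be finite. Then for all $\gamma>0$ and $z_0\in\mathcal H$*

(a) $\ \limsup k^{-1/2}\|z_k\|\le\sqrt{2\gamma(p-d)}$ *and* $\ \limsup k^{1/4}\|x_k-u_k\|\le8\sqrt{\gamma(p-d)}$.

*If in addition $p=d$, then*

(b) $\ \liminf J_k=p$ *and* $J_k-p=o(k^{1/4})$;

(c) *$J_k\to p$ along a set of indices of density one. If $\bar x$ minimizes $F+G$, the set can be chosen so that $r_k(\bar x)\to0$ along it as well.*

**Theorem 1.2.** *For every integer $m\ge1$ there are a closed proper convex function $F$ on $\mathbb R^{2m+3}$ and a linear subspace, with indicator $G$, such that*

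(a) *$F+G$ attains its minimum and $p=d=0$;*

(b) *for every $\gamma>0$, every $z_0$ and every $\alpha<\dfrac{m}{4m+4}$,*
$$\limsup_{k\to\infty}k^{-\alpha}J_k=+\infty .$$

**Theorem 1.3.** *There are a closed proper convex semialgebraic function $F$ on $\mathbb R^2$ and a line, with indicator $G$, such that $p=0$, $d=-1$ and the following holds. For every $\gamma>0$ and every $z_0$, the sequences $x_k$ and $u_k$ converge to the same minimizer of $F+G$, and $J_k\to p$.*

The classical theory assumes that $0\in\partial F(x)+\partial G(x)$ for some $x$. In that case $u_k$ converges weakly to a minimizer [13], and both $\|x_k-u_k\|$ and $J_k-p$ are $o(k^{-1/2})$ [5]. Bauschke and Moursi [3] obtain convergence of iterates and values for inconsistent problems, under an assumption of the same kind for a shifted problem. For the augmented Lagrangian method, which is a proximal method for the dual function alone, convergence of values without multipliers is studied in [1].

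The closest work is that of Ryu, Liu and Yin [11], who analyse (1) in finite dimensions without assuming multipliers. They set $J_k\to p$ as the goal. For finite $p=d$ they prove that the lower limit of $J_k$ and the limit of its arithmetic means both equal $p$. Thus in finite dimensions the first assertions of Theorem 1.1(b) and (c) are essentially theirs. They also conjecture that the method necessarily fails when $d<p$, so that strong duality would be exactly the condition for it to work.

Theorem 1.2 shows that their lower limit cannot be replaced by a limit. This is so already in $\mathbb R^5$, even when minimizers exist, and no choice of the fixed step or of the starting point helps. Theorem 1.3 disproves the conjecture.

We add three comments. First, the exponent $1/4$ is the best one valid in all finite dimensions, in both places where it appears in Theorem 1.1. For (b) this follows by letting $m\to\infty$ in Theorem 1.2. For (a), note that an estimate $\|x_k-u_k\|=O(k^{-\beta})$ with $1/4<\beta<1/2$ would give $J_k=o(k^{1/2-\beta})$ in those examples, by (2) and (3) below. This is false for large $m$.

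Second, the mechanism behind Theorem 1.2 is simple. The method is a proximal iteration for a saddle function, and it damps slow rotations very weakly. While $m$ such rotations persist, the multiplier estimate drifts far from the origin, towards a kink of the saddle function. The orbit crosses the kink only when all the rotations are near their peaks at once. These crossings are too rare to stop the drift, but each of them makes $J_k$ large. The classical device of condensation of singularities then repeats the event at infinitely many scales, in the same finitely many coordinates.

Third, the function in Theorem 1.2 is defined through an infinite series, and the set of minimizers is unbounded. The theorem makes no claim about semialgebraic data, bounded solution sets or variable steps. We do not know whether $5$ is the least possible dimension, or whether $m/(4m+4)$ is the exact exponent in dimension $2m+3$.

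For integral functionals we obtain the following answer to the initial question.

**Corollary 1.4.** *Assume* (H₁) *and* (H₂)*. Let $\bar x$ minimize $I_f$, and let $p=d$. Then the progressive hedging iterates satisfy* (I₁) *and* (I₂)*, and they satisfy* (I₃) *and* (I₄) *along a set of indices of density one.*

*There is an example satisfying these assumptions, with $X=\mathbb R^5$ and a measure with two atoms, in which the integrals in* (I₃) *and* (I₄) *are unbounded for every $\gamma>0$ when $u_1=0$ and $y_0=0$.*

**Proof.** Here $u_k^*$ is orthogonal to the constants, and $x_k^*+u_k^*=(u_k-x_k)/\gamma$. Hence $\|\int_T x_k^*\,d\mu\|\le\|u_k-x_k\|/\gamma$, and the integral in (I₄) equals $-r_k(\bar x)$. The first part now follows from Theorem 1.1.

For the second part take the function $F$ of Theorem 1.2 with $m=1$. Write its argument as $(\xi,s)$, the subspace being $\{s=0\}$. Let $\mu$ be uniform on $T=\{-1,1\}$ and set $f(t,(\xi,s))=F(\xi,ts)$. By convexity $I_f(\xi,s)\ge F(\xi,0)=I_f(\xi,0)$, so $I_f$ attains the minimal value $0$. Dual vectors of the form $t\mapsto(0,ty)$ show that there is no gap.

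By symmetry the iterates are $x_k(t)=(\xi^k,ts^k)$, where $(\xi^k,s^k)$ is the point $x_k$ of (1) for $F$, $G$ and $z_0=0$. So the integral in (I₃) equals $J_k$, which is unbounded above. By the subgradient inequality, the integral in (I₄) is at most $-J_k$. □

## 2. Proof of Theorem 1.1.

**1.** Set $e_k=z_{k-1}-z_k$. From (1) we get $e_k=u_k-x_k=\gamma(x_k^*+u_k^*)$ and $z_k=x_k+\gamma u_k^*$. Therefore
$$r_k(\bar x)=\gamma^{-1}\langle e_k,z_k-\bar x\rangle. \tag{2}$$
Let $(F+G)(\bar x)$ and $D(y)$ be finite. The Fenchel–Young and subgradient inequalities give
$$D(y)+\langle y,e_k\rangle\le J_k\le (F+G)(\bar x)+r_k(\bar x). \tag{3}$$
(The upper estimate is Lemma 4 of [11].) Moreover, for every $z$,
$$2\langle e_k,z_k-z\rangle\le\|z_{k-1}-z\|^2-\|z_k-z\|^2. \tag{4}$$
Take $z=\bar x+\gamma y$ and $\Delta=(F+G)(\bar x)-D(y)$. By (2) and (3), $\langle e_k,z_k-z\rangle\ge-\gamma\Delta$. So (4) yields
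$$\|z_k-z\|^2\le\|z_0-z\|^2+2\gamma\Delta k .$$
Since $\Delta$ can be arbitrarily close to $p-d$, the first inequality in (a) follows.

**2.** The next argument is in the spirit of the asymptotic regularity estimates for bounded orbits [2]. The map $z_{k-1}\mapsto z_k$ is firmly nonexpansive [8], so
$$\|e_k-e_{k+1}\|^2\le\|e_k\|^2-\|e_{k+1}\|^2 .$$
In particular $\|e_k\|$ does not increase. Put $c(h)=\|z_h-z_0\|$. By nonexpansiveness, $\|e_j+\dots+e_{j+h-1}\|\le c(h)$ for $j\ge1$. By the Cauchy–Schwarz inequality,
$$\|e_j-e_{j+i}\|^2\le h\big(\|e_j\|^2-\|e_{j+h}\|^2\big)\qquad(0\le i<h).$$
Averaging over $i$, we obtain
$$\|e_j\|\le \frac{c(h)}h+\sqrt{h\big(\|e_j\|^2-\|e_{j+h}\|^2\big)} .$$
Thus either $\|e_j\|\le2c(h)/h$ or $\|e_{j+h}\|^2\le(1-\frac1{4h})\|e_j\|^2$. Applying this alternative $8h$ times gives
$$\|e_{j+8h^2}\|\le\max\{2c(h)/h,\ e^{-1}\|e_j\|\}.$$

Let $k_n=1+8(1+4+\dots+4^n)\le 11\cdot4^n$ and $\delta_n=2^{n/2}\|e_{k_n}\|$. With $h=2^n$ we get
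$$\delta_n\le\max\{2\cdot2^{-n/2}c(2^n),\ \sqrt2\,e^{-1}\delta_{n-1}\}.$$
As $\sqrt2/e<1$, Step 1 implies $\limsup\delta_n\le2\sqrt{2\gamma(p-d)}$. For $k_n\le k<k_{n+1}$ we have $k^{1/4}\|e_k\|\le44^{1/4}\delta_n$. Since $44^{1/4}\cdot2\sqrt2<8$, this proves (a).

**3.** Let $p=d$. Since $e_k\to0$, the lower estimate in (3) gives $\liminf J_k\ge p$. By (a) and (2), $r_k(\bar x)=o(k^{1/4})$, so $J_k-p=o(k^{1/4})$.

By (2) and (4), the arithmetic means of $r_k(\bar x)$ have nonpositive upper limit. In view of (3), and since $\bar x$ is arbitrary, the same is true of the means of $J_k-p$.

Suppose a real sequence has nonnegative lower limit and its means have nonpositive upper limit. Then the means of its absolute values tend to zero, and hence the sequence tends to zero along a set of density one. This applies to $J_k-p$. If $\bar x$ is a minimizer, it also applies to $r_k(\bar x)\ge J_k-p$. The intersection of two sets of density one has density one, so (b) and (c) follow. □

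## 3. Proof of Theorem 1.2.

Let $\Xi=\mathbb R^{m+1}$ and $Y=\mathbb R^{m+2}$, with points $\xi=(\xi_0,\dots,\xi_m)$ and $y=(y_0,\dots,y_{m+1})$. Let $\mathcal H=\Xi\times Y$, and let $G$ be the indicator of $\Xi\times\{0\}$. Subscripts of $\xi$ and $y$ now denote coordinates, and superscripts count iterations. We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$.

**1.** We first rewrite the iteration. Put $z_k=(\xi^k,\gamma y^k)$ and $s^k=\gamma(y^k-y^{k-1})$. Then (1) says that $u_k=(\xi^{k-1},0)$, $x_k=(\xi^k,s^k)$ and
$$\big(\gamma^{-1}(\xi^{k-1}-\xi^k),\,-y^k\big)\in\partial F(\xi^k,s^k). \tag{5}$$

By a *saddle function* we mean a finite function $L(\xi,y)$ which is convex in $\xi$ and concave in $y$. Its *orbit* with step $\gamma$ is the sequence $\omega^k=(\xi^k,y^k)$ defined by
$$\gamma^{-1}(\xi^{k-1}-\xi^k)\in\partial_\xi L(\omega^k),\qquad \gamma(y^k-y^{k-1})\in\partial_yL(\omega^k), \tag{6}$$
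where $\partial_y$ is the superdifferential. Thus $\omega^k$ is the unique saddle point of
$$L(\xi,y)+\frac1{2\gamma}\|\xi-\xi^{k-1}\|^2-\frac\gamma2\|y-y^{k-1}\|^2 .$$

We shall take
$$F(\xi,s)=\sup_y\{L(\xi,y)-\langle y,s\rangle\},$$
which is closed, proper and convex. By the second inclusion in (6), the supremum defining $F(\xi^k,s^k)$ is attained at $y^k$. The first inclusion then gives (5). So the orbit is the Douglas–Rachford sequence, and
$$J_k=L(\omega^k)-\langle y^k,s^k\rangle,\qquad \sup_y\inf_\xi L\le d\le p=\inf_\xi\sup_yL. \tag{7}$$

We need four facts about orbits. Let $\|\omega\|_\gamma=\|(\xi,\gamma y)\|$.

(i) *The $\|\cdot\|_\gamma$-distance between two orbits of $L$ with step $\gamma$ does not increase.* This is nonexpansiveness of (1).

(ii) *If a saddle function $E$ has Lipschitz constant $\lambda$, then $k$ steps for $L$ and for $L+E$ from the same point lead to points at $\|\cdot\|_\gamma$-distance at most $k(1+\gamma)\lambda$.* Indeed, by (6), a step for $L+E$ is a step for $L$ from a point shifted by at most $(1+\gamma)\lambda$. Now use (i).

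(iii) *If two saddle functions agree on an open set, then a piece of an orbit of one that lies in this set is also a piece of an orbit of the other.* This holds because (6) is a local condition with a unique solution.

(iv) *For each $k$, both $\omega^k$ and $J_k$ are continuous functions of $(L,\gamma,\omega^0)$, where saddle functions carry the topology of locally uniform convergence.* It suffices to consider one step. Along a convergent sequence of data, subgradients $\xi^*\in\partial_\xi L(\omega^0)$ and supergradients $y^*\in\partial_yL(\omega^0)$ stay bounded. The point $\omega^0$ is obtained by one step from $(\xi^0+\gamma\xi^*,y^0-y^*/\gamma)$, so $\omega^1$ stays bounded by (i). Every cluster point of these $\omega^1$ satisfies (6) for the limit data, and uniqueness gives convergence. For $J_k$ use (7).

**2.** Call a saddle function *admissible* if, for some $\theta\in(0,1]$ and $h\ge0$, it vanishes on
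$$K(\theta,h)=\Big\{\xi:\sum_{j=1}^m|\xi_j|\le\theta\xi_0\Big\}\times\Big\{y:\sum_{j=1}^{m+1}|y_j|\le\theta(y_0-h)\Big\}.$$
Sums of admissible functions are admissible. Both factors of $K(\theta,h)$ have interior points. Hence, by concavity and convexity, an admissible $L$ satisfies
$$L((t,0,\dots,0),y)\le0\le L(\xi,(h,0,\dots,0))\qquad\text{for all }\xi,\ y\text{ and }t\ge0. \tag{8}$$

Let $\mathcal U(N,\alpha)$ be the set of saddle functions with the following property: whenever $1/N\le\gamma\le N$ and $\|\omega^0\|\le N$, there is a $k\ge N$ with $J_k>k^\alpha$. By (iv) and compactness of the set of such pairs $(\gamma,\omega^0)$, the complement of $\mathcal U(N,\alpha)$ is closed. So $\mathcal U(N,\alpha)$ is open.

**Lemma 3.1.** *Let $L$ be admissible, $N\ge1$ an integer, $R\ge1$ and $0<\alpha<m/(4m+4)$. Then there is an admissible $E$ such that $L+E\in\mathcal U(N,\alpha)$ and*
$$E(\xi,y)\ge-1/R\ \text{ if }\|y\|\le R,\qquad E(\xi,y)\le1/R\ \text{ if }\|\xi\|\le R. \tag{9}$$

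We first derive the theorem from the lemma. Choose positive $\alpha_N$ strictly increasing to $m/(4m+4)$, and start with $L_0=0$ and $R_1=1$. Given $L_{N-1}$ and $R_N$, the lemma provides $E_N$ such that $L_N=L_{N-1}+E_N\in\mathcal U(N,\alpha_N)$. Let $L_N$ vanish on $K(\theta_N,h_N)$. Choose $R_{N+1}\ge\max\{2R_N,h_N\}$ so large that $\mathcal U(N,\alpha_N)$ contains every saddle function differing from $L_N$ by at most $2/R_{N+1}$ on $\{\|\xi\|\le R_{N+1},\ \|y\|\le R_{N+1}\}$.

By (9), $L=\sum_NE_N$ converges locally uniformly to a saddle function that belongs to every $\mathcal U(N,\alpha_N)$. This gives (b). By (8) and (9),
$$L((t,0,\dots,0),y)\le0\quad(t\ge0),\qquad L(\xi,(h_N,0,\dots,0))\ge-2/R_{N+1}$$
for all $\xi$ and $y$. Hence $p=d=0$ by (7), and $F+G$ attains its minimum at every point of a ray. This gives (a).

The remaining steps prove the lemma.

**3.** We build $E$ from the function
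$$\Theta(\sigma,\lambda)=\min_{0\le t\le1}\{(t-\sigma)^+-t\lambda\},\qquad\sigma,\lambda\in\mathbb R .$$
It is convex in $\sigma$, concave in $\lambda$ and $1$-Lipschitz in each variable. Directly from the definition,
$$-\lambda^+\le\Theta(\sigma,\lambda)\le\sigma^-,\qquad\Theta(\sigma,1)=-\min\{\sigma,1\},\qquad\Theta(1,\lambda)=-\lambda^+, \tag{10}$$
and $\Theta(\sigma,\lambda)=-\sigma\lambda$ on $[0,1]^2$.

Let $L$ vanish on $K(\theta,h)$, and let $q$ be a large integer. Set
$$M=q^{m+1},\qquad\varepsilon=1/\log q,\qquad a=\varepsilon M,\qquad A=3Na,\qquad B=4mNa/\theta,\qquad\eta=\theta/2,$$
$$w=1/M,\qquad v=\varepsilon/M^2,\qquad\rho=3N\varepsilon^2,\qquad\Lambda=\varepsilon vq^m,\qquad b=\eta vM^4/(2N),$$
$$P_j=M^2q^{j-1}\quad(0\le j\le m),\qquad\kappa_j=\tan(2\pi/P_j)\quad(1\le j\le m),$$
$$\ell(y)=y_1+\dots+y_m+my_{m+1}-b .$$
Below, $c$ and $C$ denote positive constants depending only on $m,N,\theta,h$. The symbols $o$ and $O$ refer to $q\to\infty$, uniformly for $1/N\le\gamma\le N$ and $\|\omega^0\|\le N$. We record that
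$$vP_m=a/q^2,\qquad v^2M^4=\varepsilon^2,\qquad P_m=o(M^4),\qquad a=o(vM^4). \tag{11}$$

Define $E^0=E'+E''$, where
$$E'=-w\min\{\xi_0,B\}-w(B-y_0)^+,$$
$$E''=\sum_{j=1}^m2\kappa_jA^2\Big[\Theta\Big(\frac{A+\xi_j}{2A},\frac{A-(y_j-a)}{2A}\Big)+\Theta\Big(\frac{A-\xi_j}{2A},\frac{A+(y_j-a)}{2A}\Big)\Big]-\big(\rho-v(y_0+\eta y_{m+1})\big)^+-\Lambda\,\ell(y)^+ .$$
When $|\xi_j|\le A$ and $|y_j-a|\le A$, the $j$-th summand equals $\kappa_j(\xi_j(y_j-a)-A^2)$. The Lipschitz constant of $E''$ is $O(\kappa_1A+v+\Lambda)=O(\varepsilon/M)$.

By (10), $E^0$ is a finite sum $\sum_lc_l\Theta(\sigma_l(\xi),\lambda_l(y))$ with $c_l>0$ and affine $\sigma_l,\lambda_l$. Here $\sigma_l(0)\ge0$, the coefficient of $\xi_0$ in $\sigma_l$ is nonnegative, and the coefficient of $y_0$ in $\lambda_l$ is nonpositive. For $\tau>0$ put
$$E^\tau=\sum_lc_l\,\Theta\big(\sigma_l(\xi)+\tau\xi_0,\ \lambda_l(y)-\tau y_0\big).$$
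On $K(\theta',h')$, with $\theta'$ small and $h'$ large, all first arguments are nonnegative and all second arguments are nonpositive. So $E^\tau$ is admissible by (10). Also,
$$-\sum_lc_l(\lambda_l(y)-\tau y_0)^+\le E^\tau(\xi,y)\le\sum_lc_l(\sigma_l(\xi)+\tau\xi_0)^- .$$

For $\tau=0$ and $q\to\infty$, these two bounds tend to zero uniformly on $\|y\|\le R$ and $\|\xi\|\le R$ respectively. This is because $w$, $wB$, $\kappa_jA^2$, $\rho$ and $v$ tend to zero, while $A$ and $b$ tend to infinity. Hence, for each large $q$, the function $E^\tau$ satisfies (9) for all sufficiently small $\tau$.

Finally, $E^\tau\to E^0$ locally uniformly as $\tau\to0$, and $\mathcal U(N,\alpha)$ is open. It is therefore enough to prove that
$$L+E^0\in\mathcal U(N,\alpha)\quad\text{for all large }q .$$
Fix $\gamma\in[1/N,N]$ and $\omega^0$ with $\|\omega^0\|\le N$.

**4.** We first show that the orbit goes deep into the region where $L$ vanishes. Consider the orbit of $E'$ starting at $\xi=(1,0,\dots,0)$, $y=(h+1,0,\dots,0)$. Its only nonzero coordinates are
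$$\xi_0^k=\min\{1+\gamma wk,\,B\},\qquad y_0^k=\min\{h+1+wk/\gamma,\,B\}.$$
It lies in the interior of $K(\theta,h)$, so by (iii) it is also an orbit of $L+E'$. At time $n=\lceil NB/w\rceil=O(\varepsilon M^2)$ it is at
$$\hat\omega=\big((B,0,\dots,0),(B,0,\dots,0)\big).$$
By (i) and (ii), the orbit of $L+E^0$ starting at $\omega^0$ satisfies
$$\|\omega^n-\hat\omega\|\le C+Cn\varepsilon/M=O(\varepsilon a)=o(a). \tag{12}$$

**5.** Let $W$ be the set of interior points of $K(\theta,h)$ at which
$$|\xi_j|<A,\quad|y_j-a|<A\quad(1\le j\le m),\qquad v(y_0+\eta y_{m+1})<\rho .$$
On this open set $L+E^0$ coincides with the saddle function
$$L^\sharp=E'+\sum_{j=1}^m\kappa_j\big(\xi_j(y_j-a)-A^2\big)+v(y_0+\eta y_{m+1})-\rho-\Lambda\,\ell(y)^+ .$$
For $k\ge n$, let $\omega^k$ now denote the orbit of $L^\sharp$ starting at $\omega^n$. In Step 7 we check that the piece we use lies in $W$.

Put $\zeta_j^k=(y_j^k-a)+\mathrm i\,\xi_j^k/\gamma\in\mathbb C$ for $1\le j\le m$. For $L^\sharp$, the inclusions (6) give $\xi_0^k\ge\xi_0^{k-1}$ and
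$$\zeta_j^k=\frac{\zeta_j^{k-1}-\chi_k/\gamma}{1+\mathrm i\kappa_j},\qquad y_{m+1}^k=y_{m+1}^{k-1}+\frac{\eta v-m\chi_k}{\gamma},\qquad y_0^k=y_0^{k-1}+\frac{v+\nu_k}{\gamma}, \tag{13}$$
with numbers $\chi_k\in[0,\Lambda]$ and $\nu_k\in[0,w]$ such that
$$\chi_k\,\ell(y^k)=\Lambda\,\ell(y^k)^+,\qquad\nu_k(B-y_0^k)=w(B-y_0^k)^+. \tag{14}$$

We compare (13) with the motion obtained by omitting $\chi_k$:
$$\tilde\zeta_j^k=\zeta_j^n(1+\mathrm i\kappa_j)^{n-k},\qquad\tilde y^k=y_{m+1}^n+(k-n)\eta v/\gamma .$$
The value of $\ell$ along this motion is
$$\Gamma_k=\sum_{j=1}^m(\operatorname{Re}\tilde\zeta_j^k+a)+m\tilde y^k-b .$$
Let $S_k=\chi_{n+1}+\dots+\chi_k$. By (13),
$$|\zeta_j^k-\tilde\zeta_j^k|\le S_k/\gamma,\qquad y_{m+1}^k=\tilde y^k-mS_k/\gamma. \tag{15}$$
Since $m^2\ge m$, it follows that
$$\Gamma_k-(m^2+m)S_k/\gamma\le\ell(y^k)\le\Gamma_k. \tag{16}$$
In particular, *$\chi_k>0$ implies $\Gamma_k\ge0$.*

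From now on $n\le k\le n+2M^4$. Write $\tilde\zeta_j^k=a_j^ke^{-\mathrm i\varphi_j^k}$, where
$$a_j^k=|\zeta_j^n|\,\big(\cos(2\pi/P_j)\big)^{k-n},\qquad\varphi_j^k=\varphi_j^n+2\pi(k-n)/P_j .$$
By (12), $|\zeta_j^n|=(1+o(1))a$. Since $P_j\ge M^2$ for $j\ge1$,
$$ca\le a_j^k\le(1+o(1))a,\qquad0\le a_j^{k-1}-a_j^k\le Ca/M^4=Cv/M. \tag{17}$$
We split $\Gamma_k$ into a slowly varying part and an oscillating part:
$$\Gamma_k=U_k-\sum_{j=1}^ma_j^k(1-\cos\varphi_j^k),\qquad U_k=\sum_{j=1}^m(a_j^k+a)+m\tilde y^k-b. \tag{18}$$
For large $q$, (17) gives
$$cv\le U_k-U_{k-1}\le Cv. \tag{19}$$
By (11) and the choice of $b$, we have $U_n<0<U_{n+M^4}$. Let $k_0$ be the first index after $n$ with $U_{k_0}\ge0$. Then $k_0\le n+M^4$, $U_{k_0}\le Cv$, and $\chi_k=0$ for $n<k<k_0$.

**6.** We claim that there is a $k_1$ with $k_0\le k_1\le k_0+CP_m$ such that
$$\chi_{k_1}=\Lambda,\qquad S_{k_1}=o(a). \tag{20}$$
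By (11), indices of this size are below $n+2M^4$. Let $[\varphi]$ denote the distance from $\varphi$ to $2\pi\mathbb Z$. Recall that $P_{j-1}=P_j/q$.

First, the rotations do come close to their peaks together. Take any block of $2P_j$ consecutive integers. Its first half contains a $k$ with $[\varphi_j^k]\le2\pi/P_j$. The $2P_{j-1}$ consecutive integers starting at this $k$ lie in the block, and $[\varphi_j]\le6\pi/q$ on them. Apply this for $j=m,\dots,1$. We find that every block of $2P_m$ consecutive integers contains a $k$ with $[\varphi_j^k]\le6\pi/q$ for all $j$. At such a $k$, the sum subtracted from $U_k$ in (18) is at most $Ca/q^2=CvP_m$.

Choose the block that starts at $k_0+C_1P_m$, where $C_1$ is a sufficiently large integer constant. By (19) we obtain a $k_1<k_0+(C_1+2)P_m$ with
$$\Gamma_{k_1}\ge vP_m. \tag{21}$$

Second, such coincidences are rare. Suppose that $k_0\le k\le k_1$ and $\chi_k>0$. Then $\Gamma_k\ge0$, while $U_k\le CvP_m=Ca/q^2$ by (19). So (17) and (18) imply
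$$[\varphi_j^k]\le C/q\qquad(1\le j\le m). \tag{22}$$
Within an interval of length $O(P_j)$, the integers satisfying the $j$-th of these conditions are covered by $O(1)$ intervals of length $O(P_j/q)=O(P_{j-1})$. Start with $[k_0,k_1]$ and apply this for $j=m,\dots,1$. It follows that (22) holds for at most $CP_0=CP_m/q^m$ integers in $[k_0,k_1]$. Consequently
$$S_{k_1}\le C\Lambda P_m/q^m=C\varepsilon vP_m=o(vP_m).$$
Together with (16) and (21), this gives $\ell(y^{k_1})>0$ for large $q$. Hence $\chi_{k_1}=\Lambda$ by (14), and (20) is proved.

**7.** We now check that $\omega^k\in W$ for $n\le k\le k_1$. By (15), (17) and (20), $|\zeta_j^k|\le2a$. Therefore, for $1\le j\le m$,
$$|\xi_j^k|\le2Na<A,\qquad|y_j^k-a|\le2a<A,\qquad|y_j^k|\le3a .$$
Set $t_k=(k-n)v/\gamma\le2NvM^4$. Since $\nu_k=0$ when $y_0^k>B$, induction in (13) gives
$$y_0^n+t_k\le y_0^k\le\max\{B,y_0^n\}+t_k .$$
Combining this with (12), (15) and (20), we get
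$$\xi_0^k\ge B-o(a),\qquad y_0^k=B+t_k+o(a),\qquad y_{m+1}^k=\eta t_k+o(a).$$
Because $\theta B=4mNa$ and $\eta=\theta/2$, both inequalities defining $K(\theta,h)$ hold strictly. Furthermore, $\eta\le1/2$ and (11) give
$$v(y_0^k+\eta y_{m+1}^k)\le\big(\tfrac52N+o(1)\big)\varepsilon^2<\rho .$$
Thus $\omega^k\in W$. By (iii), up to time $k_1$ we have been following the orbit of $L+E^0$.

It remains to compute the objective value. The coordinates of $s^k$ are $v+\nu_k$, then $\kappa_j\xi_j^k-\chi_k$ for $1\le j\le m$, and finally $\eta v-m\chi_k$. Substituting into (7) and using (14), we find
$$J_k=\chi_kb-w\min\{\xi_0^k,B\}-\nu_kB-\sum_{j=1}^m\kappa_j(a\xi_j^k+A^2)-\rho=\chi_kb+O(\varepsilon)$$
for $n<k\le k_1$. Hence
$$J_{k_1}=\Lambda b+O(\varepsilon)=\frac{\eta}{2N}\cdot\frac{q^m}{(\log q)^3}+o(1).$$
On the other hand, $N\le k_1\le3M^4=3q^{4m+4}$, and $(4m+4)\alpha<m$. So $J_{k_1}>k_1^\alpha$ for all large $q$, uniformly in $\gamma$ and $\omega^0$. This means that $L+E^0\in\mathcal U(N,\alpha)$, which proves the lemma and the theorem. □

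## 4. Proof of Theorem 1.3.

Let $G$ be the indicator of $\mathbb R\times\{0\}$. For $\xi\ge0$ and $y\ge1$ put
$$L(\xi,y)=-\frac1y-\frac{\xi}{y^4},\qquad F_0(\xi,s)=\sup_{y\ge1}\{L(\xi,y)-ys\}.$$
Set $F_0(\xi,s)=+\infty$ for $\xi<0$, and define
$$F=\max\{F_0,-1\}.$$
This function is closed and convex, and it is semialgebraic by the Tarski–Seidenberg theorem. Its domain is the quadrant $\xi\ge0$, $s\ge0$, and $F\le0$ there.

Since $F(\xi,0)=0$ for $\xi\ge0$, we have $p=0$, and all these points are minimizers. For each $s>0$, $F_0(\xi,s)\to-\infty$ as $\xi\to\infty$, so $\inf_\xi F(\xi,s)=-1$. Thus $\inf_{\xi,s}\{F(\xi,s)+ys\}\le-1$ for every $y$, with equality at $y=0$. Hence $d=-1$.

Fix $\gamma$ and $z_0$, and write $z_k=(\xi^k,\gamma y^k)$ and $x_k=(\xi^k,s^k)$ as in Step 1 of Section 3. By Theorem 1.1(a), $\xi^k=O(k^{1/2})$ and $s^k=O(k^{-1/4})$. Taking $y=k^{1/5}$ in the definition of $F_0$, we get
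$$0\ge F_0(x_k)\ge-k^{-1/5}-k^{-4/5}\xi^k-k^{1/5}s^k\longrightarrow0 .$$
Therefore $J_k\to0=p$.

For large $k$, the point $x_k$ lies in the open set $\{F_0>-1\}$, on which $F=F_0$. So (5) holds with $F_0$ in place of $F$. In other words, $(\xi^k,s^k)$ minimizes
$$F_0(\xi,s)+y^ks-\gamma^{-1}(\xi^{k-1}-\xi^k)\,\xi. \tag{23}$$
For $\xi\ge0$, the function $L(\xi,\cdot)$ is concave and continuous on $[1,\infty)$. By biconjugation, $\inf_s\{F_0(\xi,s)+ys\}$ equals $L(\xi,y)$ for $y\ge1$ and $-\infty$ for $y<1$.

It follows that $y^k\ge1$ and that $y^k$ attains the supremum defining $F_0(x_k)$. Therefore
$$\gamma(y^k-y^{k-1})=s^k\ge\frac{\partial L}{\partial y}(\xi^k,y^k)\ge(y^k)^{-2}.$$
This gives $(y^k)^3-(y^{k-1})^3\ge1/\gamma$ for large $k$, so $(y^k)^{-4}=O(k^{-4/3})$.

It also follows from (23) that $\xi^k$ minimizes $L(\xi,y^k)-\gamma^{-1}(\xi^{k-1}-\xi^k)\xi$ over $\xi\ge0$. Since $\xi^{k-1}\ge0$, this means that
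$$\xi^k=\xi^{k-1}+\gamma(y^k)^{-4}.$$
The increments are summable, so $\xi^k$ converges to some $\bar\xi\ge0$. Thus $x_k=(\xi^k,s^k)$ and $u_k=(\xi^{k-1},0)$ both converge to the minimizer $(\bar\xi,0)$. □
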